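# Complexity of recognising maximal faces of the completely positive cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every exposed ray of the copositive cone gives a maximal face of the completely positive cone, and every maximal face is given by some extreme ray. We determine the complexity of recognising these three objects from a rational matrix. For a matrix known to be copositive, deciding whether it gives an extreme ray, or an exposed ray, is NP-complete, whereas deciding whether it gives a maximal face is $\Pi_2^p$-complete. If copositivity is not known, the first two problems are DP-complete. If a copositive matrix is supplied with all of its minimal zeros, the first two can be solved in polynomial time, but the third is co-NP-complete. Both lower bounds for maximal faces hold for matrices known to be extreme and not exposed.

*Keywords:* Copositive matrices; Extreme and exposed rays; Maximal faces; Polynomial hierarchy

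## 1. Introduction

The copositive cone $\mathcal C$ and the completely positive cone $\mathcal C^*$ are mutually dual proper cones [1]. Many NP-hard problems can be written as linear problems over $\mathcal C^*$ [2], and each copositive matrix $A$ then supplies a valid inequality $\langle A,X\rangle\geqslant0$. For a polyhedron one would look for the inequalities which give facets. The only facets of $\mathcal C^*$ come from nonnegativity of the off-diagonal entries [3, Theorem 6.6], so here one looks instead for those which give maximal faces.

Dickinson [3, Theorems 2.17 and 2.20] showed that exposed rays of a proper cone give maximal faces of its dual, and that every maximal face comes from an extreme ray. From this he obtained all the maximal faces of $\mathcal C$. For $\mathcal C^*$ he gave a method for examining individual matrices: compute the zeros, use them to test for an exposed ray, and read off the dimension of the face [3, Section 7]. He noted that the method would fail on a matrix which gives a maximal face without giving an exposed ray, and left open whether such a matrix exists.

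Since then the extreme rays of $\mathcal C$ have been classified in orders five and six [4,5], and the least dimension of a maximal face of $\mathcal C^*$ has been found in odd orders [6]. Using the minimal zeros of Hildebrand [7], Dickinson and Hildebrand [8] reduced extremality to a system of linear equations. Membership is co-NP-complete for $\mathcal C$ [9] and NP-hard for $\mathcal C^*$ [10]. We know of no earlier complexity classification for extreme rays, exposed rays or maximal faces of these cones. The closest analogue is the theorem of Papadimitriou and Yannakakis [11] that recognising facets of clique polytopes is DP-complete.

In this paper we establish the following table for rational matrices $A$. The entry marked [8] follows from the test just mentioned.

| Does $A$ give | $A$ symmetric | $A$ known to be copositive | $A$ copositive, all minimal zeros supplied |
|---|---|---|---|
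| an extreme ray of $\mathcal C$? | DP-complete | NP-complete | in P [8] |
| an exposed ray of $\mathcal C$? | DP-complete | NP-complete | in P |
| a maximal face of $\mathcal C^*$? | $\Pi_2^p$-complete | $\Pi_2^p$-complete | co-NP-complete |

The last row remains true for matrices known to be extreme and not exposed. Thus the matrices Dickinson asked about exist. Moreover, unless P = NP, his method cannot be completed by any polynomial-time test on the matrix and its minimal zeros.

Section 2 proves the upper bounds. In Section 3 we border a matrix so that its zeros fix chosen entries, and in Section 4 we use this to encode polytopes with possibly exponentially many constraints. The lower bounds for rays follow in Section 5, and those for maximal faces in Section 6.

Throughout we take $n\geqslant2$ and use the following notation, omitting $n$ where possible:

$$
\begin{aligned}
\mathcal S^n&:=\{A\in\mathbb R^{n\times n}\mid A=A^{\mathsf T}\},\qquad \langle A,B\rangle:=\operatorname{trace}(AB),\\
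\mathcal C^n&:=\{A\in\mathcal S^n\mid x^{\mathsf T}Ax\geqslant0\text{ for all }x\in\mathbb R^n_+\},\\
\mathcal C^{*n}&:=\operatorname{cone}\{xx^{\mathsf T}\mid x\in\mathbb R^n_+\},\\
\mathcal V^A&:=\{v\in\mathbb R^n_+\mid v^{\mathsf T}Av=0\},\\
\mathcal F(\mathcal C^*,A)&:=\{B\in\mathcal C^*\mid\langle A,B\rangle=0\}.
\end{aligned}
$$

The unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. The members of $\mathcal V^A$ are the *zeros* of $A$. A *minimal zero* is a member of $\mathcal V^A\setminus\{0\}$ whose support is minimal under inclusion.

A matrix $A\in\mathcal C\setminus\{0\}$ is *extreme* (*exposed*) if $\mathbb R_+A$ is a face (an exposed face) of $\mathcal C$. It *gives a maximal face* if the only face strictly containing $\mathcal F(\mathcal C^*,A)$ is $\mathcal C^*$. Matrices outside $\mathcal C\setminus\{0\}$ have none of these properties.

Size means binary encoding length, and reductions are polynomial-time many-one reductions. The class DP consists of intersections of a language in NP with one in co-NP. The class $\Pi_2^p$ consists of the properties of the form "for all $p$ there exists $q$ such that $R$ holds", where $p,q$ have polynomial size and $R$ can be checked in polynomial time. Their complements form $\Sigma_2^p$. When the input is known to have some property, algorithms may assume that property and reductions must ensure it.

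We will need the following known facts.

**Theorem 1.1.** *Let $A\in\mathcal C$.*

(i) *If $v\in\mathcal V^A$, then $Av\geqslant0$, and $(Av)_i=0$ whenever $v_i>0$.*

(ii) *Every zero of $A$ is a sum of minimal zeros. The nonzero part of a minimal zero spans the kernel of the principal submatrix on its support.*

(iii) *We have $\mathcal F(\mathcal C^*,A)=\operatorname{cone}\{vv^{\mathsf T}\mid v\in\mathcal V^A\}$. If $A\neq0$, this face is maximal if and only if no $X\in\mathcal C\setminus\{0\}$ has $\mathcal V^X\supsetneq\mathcal V^A$.*

(iv) *For every rational $X\in\mathcal S\setminus\mathcal C$ there is a rational $w\geqslant0$, of size polynomial in that of $X$, with $w^{\mathsf T}Xw<0$.*

**Proof.** Part (i) is the first-order condition for a minimum on $\mathbb R^n_+$. Part (ii) is from [7, Section 3], and (iv) is from [9]. Part (iii) follows from [3, Theorems 2.4 and 2.15 and the proof of Theorem 7.5]. □

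## 2. Tests for extreme rays, exposed rays and maximal faces

For $A\in\mathcal C$, scale the minimal zeros so that their entries sum to one, and define

$$\mathcal Z^A:=\{u+u'\mid u,u'\text{ are scaled minimal zeros, possibly equal, with }u^{\mathsf T}Au'=0\}.$$

This is a finite subset of $\mathcal V^A$. If $A$ is rational, its members have polynomial size, by Theorem 1.1(ii) and Cramer's rule.

**Definition 2.1.** For $A\in\mathcal C$ let

$$
\begin{aligned}
\mathcal E(A)&:=\{X\in\mathcal C\mid\mathcal V^A\subseteq\mathcal V^X\},\\
\mathcal L(A)&:=\{X\in\mathcal S\mid (Xv)_i=0\text{ whenever }v\in\mathcal V^A\text{ and }(Av)_i=0\},\\
\mathcal P(A)&:=\left\{X\in\mathcal S\;\middle|\;\begin{array}{l}v^{\mathsf T}Xv=0\text{ and }Xv\geqslant0\text{ for all }v\in\mathcal V^A,\\(e_i+e_j)^{\mathsf T}X(e_i+e_j)\geqslant0\text{ for all }i\leqslant j\end{array}\right\}.
\end{aligned}
$$

The last inequalities make $\mathcal P(A)$ pointed, and Theorem 1.1(i) gives $A\in\mathcal E(A)\subseteq\mathcal P(A)$.

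**Lemma 2.2.** *A quadratic form which vanishes on $\mathcal Z^A$ vanishes on $\mathcal V^A$. The three sets above are unchanged if $\mathcal V^A$ is replaced by $\mathcal Z^A$.*

**Proof.** Write $v\in\mathcal V^A$ as a positive combination of scaled minimal zeros $u_l$. The numbers $u_l^{\mathsf T}Au_m$ are nonnegative and $v^{\mathsf T}Av=0$, so they all vanish. Hence $u_l+u_m\in\mathcal Z^A$ for all $l,m$.

If the form of $X$ vanishes on these vectors, then $u_l^{\mathsf T}Xu_m=0$ for all $l,m$, and so $v^{\mathsf T}Xv=0$. The inequalities $Xu_l\geqslant0$ give $Xv\geqslant0$. Finally, $(Av)_i=0$ forces $(Au_l)_i=0$ for all $l$, which deals with $\mathcal L(A)$. □

The next lemma is a case of the description of feasible directions in [8]. We include a proof.

**Lemma 2.3.** *Let $A\in\mathcal C$ and $X\in\mathcal S$. Suppose that $(Xv)_i\geqslant0$ whenever $v\in\mathcal V^A$ and $(Av)_i=0$. Then $A+\varepsilon X\in\mathcal C$ for all sufficiently small $\varepsilon>0$.*

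**Proof.** Otherwise there are $\varepsilon_l\downarrow0$ such that the form of $A+\varepsilon_lX$ has a minimum $\mu_l<0$ on the standard simplex, attained at $x_l$. After passing to a subsequence, the $x_l$ have a common support $I$ and converge to some $v$. By optimality,

$$((A+\varepsilon_lX)x_l)_i=\mu_l\qquad(i\in I).$$

As $\mu_l\to v^{\mathsf T}Av\geqslant0$, we obtain $v\in\mathcal V^A$ and $(Av)_i=0$ for $i\in I$. The support of $v$ lies in $I$, so

$$\mu_l=v^{\mathsf T}(A+\varepsilon_lX)x_l=\varepsilon_l\,x_l^{\mathsf T}Xv\geqslant0,$$

a contradiction. □

**Lemma 2.4.** *Let $A\in\mathcal C$, and let $X\in\mathcal S$ satisfy $v^{\mathsf T}Xv=0$ and $Xv\geqslant0$ for all $v\in\mathcal V^A$. Suppose that some $w\geqslant0$ satisfies*

$$w^{\mathsf T}Xw\leqslant0<w^{\mathsf T}Aw.\tag{1}$$

*Then some copositive $Y$ on the segment from $A$ to $X$ has $\mathcal V^Y\supsetneq\mathcal V^A$.*

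**Proof.** Take the largest $\theta\in[0,1]$ for which $Y=(1-\theta)A+\theta X$ is copositive. Clearly $\mathcal V^A\subseteq\mathcal V^Y$. If $\theta=1$, then $w$ is an additional zero. If $\theta<1$ and $\mathcal V^Y=\mathcal V^A$, then Lemma 2.3 shows that $(Y+\varepsilon X)/(1+\varepsilon)$ is copositive for small $\varepsilon>0$, contradicting the choice of $\theta$. □

We can now give the three tests, the first of which is from [8].

**Theorem 2.5.** *Let $A\in\mathcal C\setminus\{0\}$. Then $\mathcal E(A)$ is a face of $\mathcal C$, and:*

(i) *$A$ is extreme if and only if $\mathcal L(A)=\mathbb RA$.*

(ii) *$A$ is exposed if and only if $\mathcal E(A)=\mathbb R_+A$, and this holds if and only if $\mathcal P(A)=\mathbb R_+A$.*

(iii) *$A$ fails to give a maximal face if and only if (1) holds for some $X\in\mathcal P(A)\setminus\{0\}$ and $w\geqslant0$. If $A$ is rational, then $X$ and $w$ can be chosen rational and of polynomial size.*

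**Proof.** By Lemma 2.2, $\mathcal E(A)=\mathcal C\cap B^\perp$ for $B=\sum_{v\in\mathcal Z^A}vv^{\mathsf T}$, so it is a face.

(i) If $X\in\mathcal L(A)$, then $A\pm\varepsilon X\in\mathcal C$ for small $\varepsilon$, by Lemma 2.3. Conversely, if $A=X+Y$ with $X,Y\in\mathcal C$, then $X,Y\in\mathcal L(A)$ by Theorem 1.1(i).

(ii) If a completely positive matrix $\sum_lb_lb_l^{\mathsf T}$, with $b_l\geqslant0$, is orthogonal to $A$, then every $b_l$ is a zero of $A$. Hence every exposed face containing $A$ contains $\mathcal E(A)$. Together with $\mathcal E(A)=\mathcal C\cap B^\perp$, this gives the first equivalence. For the second, recall that $\mathcal P(A)$ is pointed and contains $\mathcal E(A)$. By Lemma 2.3, each $X\in\mathcal P(A)$ has $A+\varepsilon X\in\mathcal E(A)$ for small $\varepsilon>0$.

(iii) If the face is not maximal, take $X$ from Theorem 1.1(iii) and $w\in\mathcal V^X\setminus\mathcal V^A$. Conversely, given $X$ and $w$, the matrix $Y$ in Lemma 2.4 is nonzero because $\mathcal P(A)$ is pointed. Thus the face is not maximal.

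It remains to bound the sizes. By Lemma 2.2, $\mathcal P(A)$ is defined by finitely many inequalities, each of polynomial size. Its extreme rays therefore have generators of polynomial size. Since $X$ is a positive combination of such generators, one of them satisfies (1), and we replace $X$ by it.

If this $X$ is not copositive, choose $w$ by Theorem 1.1(iv). Then $w\notin\mathcal V^A$, as the form of $X$ vanishes there. If $X$ is copositive, then (1) shows that the form of $A$ does not vanish on $\mathcal V^X$. By Lemma 2.2 we can choose $w\in\mathcal Z^X$. □

**Theorem 2.6.** *Each problem in the table of Section 1 belongs to the class stated there. For rational copositive $A$ and an integer $m$, deciding whether $\dim\mathcal F(\mathcal C^*,A)\geqslant m$ is in NP.*

**Proof.** The case $A=0$ is trivial. First let $A\neq0$ be copositive, and put $d=\frac12n(n+1)$.

If $\mathcal L(A)=\mathbb RA$, this follows from the equations of at most $d$ members of $\mathcal Z^A$. If $\mathcal P(A)=\mathbb R_+A$, describe this ray by at most $2d$ inequalities. By Farkas' lemma and Carathéodory's theorem, each follows from at most $d$ of the inequalities defining $\mathcal P(A)$, so at most $2d^2$ members of $\mathcal Z^A$ are needed. In both cases the selected zeros form a certificate which can be checked by linear programming. The certificate is sound, since omitting zeros can only enlarge $\mathcal L(A)$ and $\mathcal P(A)$.

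For the dimension, Lemma 2.2 shows that the matrices $vv^{\mathsf T}$ with $v\in\mathcal Z^A$ span the face. A certificate consists of $m$ such zeros with linearly independent outer products.

By Theorem 2.5(iii), nonmaximality is the existence of $X\neq0$ and $w\geqslant0$ of polynomial size satisfying (1) and $X\in\mathcal P(A)$. The last condition is a universal statement about zeros of polynomial size. Hence maximality is in $\Pi_2^p$.

For symmetric inputs we add the co-NP condition $A\in\mathcal C$, which gives the first column. If the minimal zeros are supplied, then $\mathcal Z^A$ and the systems defining $\mathcal L(A)$ and $\mathcal P(A)$ can be written down in polynomial time. This gives the third column. □

## 3. Fixing entries of a copositive matrix

Let $\Gamma$ be a graph on the indices of a symmetric matrix $M$. We say that $M$ is *carried by* $\Gamma$ if $M_{ii}=M_{jj}=M_{ij}$ for all distinct nonadjacent $i,j$. The following lemma uses the weight-shifting argument of Motzkin and Straus [12].

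**Lemma 3.1.** *Let $M$ and $M'$ be carried by $\Gamma$.*

(i) *$M$ is copositive if and only if its principal submatrices on the cliques of $\Gamma$ are copositive.*

(ii) *If $M$ is copositive, each of its zeros is a sum of zeros supported on cliques. If all its zeros supported on cliques lie in $\mathcal V^{M'}$, then $\mathcal V^M\subseteq\mathcal V^{M'}$.*

**Proof.** Suppose the support of $x\geqslant0$ contains distinct nonadjacent $i,j$. Then $x$ lies strictly between

$$x'=x+x_j(e_i-e_j)\quad\text{and}\quad x''=x+x_i(e_j-e_i),$$

which are nonnegative and have smaller supports. The forms of both $M$ and $M'$ are affine on this segment. In particular, if $M$ is copositive and $x\in\mathcal V^M$, then $x',x''\in\mathcal V^M$. All the claims follow by induction on the size of the support. □

**Definition 3.2.** A *pattern* $\Pi$ of order $n$ assigns rational numbers $m_{ij}\in[-1,1]$ to some of the pairs $i<j$, called the *fixed pairs*. Let $\mathcal S_\Pi$ be the linear space of matrices $M\in\mathcal S^n$ which have a constant diagonal $\theta=\theta(M)$ and satisfy $M_{ij}=\theta m_{ij}$ on the fixed pairs.

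We now border these matrices so that the pattern is enforced by zeros. The $\pm1$ part of the border is modelled on the matrices of Haynsworth and Hoffman [13], and its zeros are used as in [3, Theorem 4.6(iii)]. Zeros with three positive entries are used to fix entries in [4].

**Theorem 3.3.** *From a pattern $\Pi$ we can construct in polynomial time an injective linear map $M\mapsto\widehat M$ from $\mathcal S_\Pi$ to some $\mathcal S^N$, such that $\widehat M$ is copositive if and only if $M$ is. For copositive $M,M'\in\mathcal S_\Pi$ we have:*

(i) *$\mathcal V^{\widehat M}\subseteq\mathcal V^{\widehat{M'}}$ if and only if $\mathcal V^M\subseteq\mathcal V^{M'}$.*

(ii) *$\mathcal E(\widehat M)=\{\widehat Y\mid Y\in\mathcal E(M)\cap\mathcal S_\Pi\}$.*

(iii) *A minimal zero of $\widehat M$ either has at most three positive entries or is a minimal zero of $M$ padded with zeros.*

**Proof.** Start with the complete graph on $\{1,\dots,n\}$. For each fixed pair add a vertex $s_{ij}$ adjacent to $i$ and $j$. Let $U$ be the resulting vertex set, and let $\mathcal I$ be its family of independent sets of size one or two.

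Add vertices $p$, $q$, $p_u$ for $u\in U$, and $q_I$ for $I\in\mathcal I$. Add the following *frame edges*:

$$p\sim q,\quad p\sim p_u,\quad q\sim q_I,\quad u\sim p_u,\quad u\sim q_I\ \ (u\in I),\quad p_u\sim q_I\ \ (u\notin I).$$

Call the resulting graph $\Gamma$. The frame edges connect all its vertices. The neighbourhood of each vertex outside $U$ is independent, so every clique lies in $\{1,\dots,n\}$, in a triangle $\{i,j,s_{ij}\}$, or in a frame edge. Any two distinct nonadjacent vertices are joined by a path of two frame edges, as follows, where $u,v\in U$.

| Nonadjacent pair | Middle vertex |
|---|---|
| $(u,v)$ | $q_{\{u,v\}}$ |
| $(u,p_v)$ or $(u,q)$ | $q_{\{u\}}$ |
| $(u,q_I)$ or $(u,p)$ | $p_u$ |
| $(p_u,q_I)$ | $u$ |
| $(p_u,p_v)$ or $(p_u,q)$ | $p$ |
| $(q_I,q_J)$ or $(q_I,p)$ | $q$ |

For rational $m\in[-1,1]$, take unit vectors $g_1,g_2$ with $g_1^{\mathsf T}g_2=m$, and put

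$$g_3=-\frac{3g_1+(4+2m)g_2}{5+4m}.$$

This is a unit vector, because $9+6m(4+2m)+(4+2m)^2=(5+4m)^2$. The Gram matrix $T(m)$ of $g_1,g_2,g_3$ is therefore rational and positive semidefinite with unit diagonal. Its kernel contains the positive vector $c(m)=(3,\,4+2m,\,5+4m)^{\mathsf T}$.

For $M\in\mathcal S_\Pi$ with $\theta=\theta(M)$, define $\widehat M$ to equal $M$ on $\{1,\dots,n\}$ and $\theta T(m_{ij})$ on $(i,j,s_{ij})$. Give it the entry $-\theta$ on frame edges, and $\theta$ on the diagonal and on nonadjacent pairs. It is carried by $\Gamma$. For $\theta\geqslant0$ its blocks on the added triangles and frame edges are positive semidefinite. Lemma 3.1 now gives the claim about copositivity, and also (iii).

(i) The forward implication follows by restriction. Conversely, let $\mathcal V^M\subseteq\mathcal V^{M'}$. If $\theta(M)=0$, then $e_1$ is a zero of both matrices, so $\theta(M')=0$. Thus in every case the blocks of $\widehat{M'}$ on the added triangles and frame edges are multiples of those of $\widehat M$. Now apply Lemma 3.1(ii).

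(ii) By (i), it suffices to show that each $X\in\mathcal E(\widehat M)$ is in the image of our map.

For a frame edge $uv$, the zero $e_u+e_v$ and Theorem 1.1(i) give $X_{uu}=X_{vv}=-X_{uv}$. Hence $X$ has a constant diagonal $\theta'$ and equals $-\theta'$ on frame edges. If $u,v$ are nonadjacent with middle vertex $w$, the zero $e_u+2e_w+e_v$ then gives $X_{uv}=\theta'$.

Finally, let $D$ be the block of $X$ on $(i,j,s_{ij})$ minus $\theta'T(m_{ij})$, and let $c=c(m_{ij})$. The diagonal of $D$ vanishes, and $Dc=0$ by Theorem 1.1(i). Thus any two of $c_1c_2D_{12}$, $c_1c_3D_{13}$ and $c_2c_3D_{23}$ sum to zero. It follows that $D=0$. □

## 4. Copositive matrices from labelled graphs

We next construct matrices $M(y)$ in which the cliques of a graph impose linear inequalities on $y$. The connection between cliques and zeros goes back to [12], and was used to generate irreducible copositive matrices in [14]. Maximality will depend on whether the resulting polytope stays well inside a ball. Containment of a polytope in a ball is a known source of hardness [15].

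**Definition 4.1.** Let $t\geqslant2$ be an integer and $k\geqslant4$ a perfect square. A *labelled graph* is a graph $G$ in which each vertex $r$ has a label $\lambda_r$, a function of $y\in\mathbb R^k$ of the form $a$ or $a\pm y_j$ with $a\in\{-1,0,1\}$. We require $G$ to have $2k$ components called *box cliques*: for each $j$ and each sign, a $t$-clique with one vertex labelled $1\pm y_j$ and the rest labelled $0$. Define

$$
\begin{aligned}
K&:=\Big\{y\in\mathbb R^k\Bigm|\sum_{r\in S}\lambda_r(y)\geqslant0\text{ for every }t\text{-clique }S\text{ of }G\Big\},\\
K_0&:=\{y\in K\mid\|y\|^2\leqslant k-1\}.
\end{aligned}
$$

The box cliques ensure that $K\subseteq[-1,1]^k$. Regard $y$ as a vector in $\mathbb R^{k+1}$ with last entry zero. Every label can then be written as $\lambda_r(y)=a_r+b_r^{\mathsf T}y$ with $b_r\in\{\pm e_1,\dots,\pm e_{k+1}\}$.

Our matrices are indexed by the symbols $j^+,j^-$ for $0\leqslant j\leqslant k+1$, with variables $x_{j^\pm}$, and by the vertices $r$ of $G$, with variables $z_r$. Put

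$$\xi_j=x_{j^+}-x_{j^-},\qquad \xi=(\xi_1,\dots,\xi_{k+1})^{\mathsf T},\qquad\delta=\frac1{\sqrt k},\qquad\beta=\frac1{4t},$$

$$h(z)=\frac1{t-1}\Big(t\sum_rz_r^2-\Big(\sum_rz_r\Big)^2\Big),$$

and consider the quadratic form

$$f_y=\Big\|\xi-\beta\sum_rz_rb_r\Big\|^2+\xi_0^2+2\delta\xi_0\,y^{\mathsf T}\xi+2\beta\delta\xi_0\sum_ra_rz_r+(1-\beta^2)h(z).$$

Completing the square gives

$$f_y=\Big\|\xi-\beta\sum_rz_rb_r+\delta\xi_0y\Big\|^2+(1-\delta^2\|y\|^2)\xi_0^2+2\beta\delta\xi_0\sum_rz_r\lambda_r(y)+(1-\beta^2)h(z).\tag{2}$$

Let $\Gamma_0$ be the graph on all these indices whose only nonadjacent pairs are the nonadjacent pairs of $G$ and the pairs $\{0^-,r\}$ with $r$ a vertex of $G$. Define $M(y)$ by taking the symmetric matrix of $f_y$ and replacing its entries on these pairs by $1$.

The matrix $M(y)$ has unit diagonal and is carried by $\Gamma_0$. Its form agrees with $f_y$ on vectors supported on cliques of $\Gamma_0$. The only entries depending on $y$ are those between $\{0^+,0^-\}$ and $\{j^+,j^-\}$ for $1\leqslant j\leqslant k$, which form the blocks

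$$\delta y_j\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.\tag{3}$$

Every other entry is one of

$$0,\quad\pm1,\quad\pm\beta,\quad\pm\beta\delta,\quad\sigma\beta^2-\frac{1-\beta^2}{t-1}\quad(\sigma\in\{-1,0,1\}).\tag{4}$$

These are rational numbers in $[-1,1]$. Let $\Pi$ be the pattern fixing all off-diagonal entries outside the blocks (3), so that $M(y)\in\mathcal S_\Pi$ for all $y$.

Put $d_j=e_{j^+}+e_{j^-}$ for $0\leqslant j\leqslant k+1$. For a $t$-clique $S$ of $G$, define $u_S$ as follows: $z$ is the indicator vector of $S$, $x_{0^+}=x_{0^-}=0$, and for $j\geqslant1$ the entries $x_{j^+},x_{j^-}$ are the positive and negative parts of $\beta\sum_{r\in S}(b_r)_j$.

**Lemma 4.2.** *Suppose $G$ has no $(t+1)$-clique and $K_0\neq\emptyset$. Then the matrices $M(y)$ with $y\in K_0$ are copositive and have a common zero set $\mathcal V$. This set contains the vectors $d_j$, $d_0+d_j$ and $u_S$, and lies in the cone generated by the $d_j$ and $u_S$. Moreover, $\mathcal V\subseteq\mathcal V^{M(y)}$ for every $y\in\mathbb R^k$.*

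**Proof.** Let $y\in K_0$, so that $|\lambda_r(y)|\leqslant2$ for all $r$. We first show that, for $z\geqslant0$ supported on a clique $S$ of $G$,

$$h(z)\geqslant0\quad\text{and}\quad\sum_rz_r\lambda_r(y)\geqslant-2t\sqrt{h(z)}.\tag{5}$$

If $|S|<t$, then $h(z)\geqslant\|z\|^2/(t-1)$, and (5) follows from the Cauchy–Schwarz inequality. If $|S|=t$, let $\mu$ be the mean of $z$ on $S$. Then $h(z)=\frac t{t-1}\sum_{r\in S}(z_r-\mu)^2$. Since $y\in K$,

$$\sum_{r\in S}z_r\lambda_r(y)\geqslant\sum_{r\in S}(z_r-\mu)\lambda_r(y)\geqslant-2\sqrt{t\,h(z)}.$$

This proves (5). It also shows that $h(z)=0$ exactly when $z$ is zero or a multiple of the indicator vector of a $t$-clique.

Now take a nonnegative vector supported on a clique of $\Gamma_0$. Either $z=0$, or $x_{0^-}=0$ and hence $\xi_0\geqslant0$. As $1-\delta^2\|y\|^2\geqslant\delta^2$, in both cases (2) and (5) give

$$f_y\geqslant\Big\|\xi-\beta\sum_rz_rb_r+\delta\xi_0y\Big\|^2+\Big(\delta|\xi_0|-\tfrac12\sqrt{h(z)}\Big)^2+\Big(\tfrac34-\beta^2\Big)h(z).$$

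Thus $f_y\geqslant0$ at this vector, with equality exactly when

$$\xi_0=0,\qquad h(z)=0,\qquad\xi=\beta\sum_rz_rb_r.$$

These conditions do not involve $y$, and they make $f_y$ vanish for every $y\in\mathbb R^k$. The nonnegative vectors supported on cliques which satisfy them include the $d_j$, $d_0+d_j$ and $u_S$, and are all nonnegative combinations of the $d_j$ and $u_S$. Lemma 3.1 completes the proof. □

**Lemma 4.3.** *Under the assumptions of Lemma 4.2:*

(i) *$M(y)v\geqslant0$ for all $y\in K$ and $v\in\mathcal V$.*

(ii) *Every nonzero copositive $Y\in\mathcal S_\Pi$ with $\mathcal V\subseteq\mathcal V^Y$ is a positive multiple of $M(y)$ for some $y\in K$.*

**Proof.** (i) It suffices to consider $v=d_j$ and $v=u_S$. Any entry of $M(y)v$ which is independent of $y$ is nonnegative, by Theorem 1.1(i) applied at a point of $K_0$. By (3), this covers all of $M(y)d_j$, and all of $M(y)u_S$ except

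$$(M(y)u_S)_{0^+}=\beta\delta\sum_{r\in S}\lambda_r(y),\qquad(M(y)u_S)_{0^-}=\sum_{r\in S}(1-\beta\delta\,b_r^{\mathsf T}y).\tag{6}$$

Both are nonnegative on $K$.

(ii) Since $d_0$, $d_j$ and $d_0+d_j$ are zeros of $Y$, we have $Yd_0\geqslant0$, $Yd_j\geqslant0$ and $d_0^{\mathsf T}Yd_j=0$. The block of $Y$ between $\{0^+,0^-\}$ and $\{j^+,j^-\}$ therefore has zero row and column sums. So it has the form (3), with some number $\eta_j$ in place of $y_j$.

With $\theta=\theta(Y)$, this says that $Y=\theta M(0)+M(\eta)-M(0)$. From $Yu_S\geqslant0$ and (6) we get

$$\sum_{r\in S}(\theta a_r+b_r^{\mathsf T}\eta)\geqslant0$$

for every $t$-clique $S$. The box cliques give $|\eta_j|\leqslant\theta$, so $Y\neq0$ forces $\theta>0$. Hence $Y=\theta M(\eta/\theta)$ and $\eta/\theta\in K$. □

We can now read properties of the bordered matrix from the polytope $K$.

**Theorem 4.4.** *Let $G$ be a labelled graph with no $(t+1)$-clique, let $y^*\in K_0$, and put $A=\widehat{M(y^*)}$. Then $A$ is copositive, and:*

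(i) *If $y^*$ is a vertex of $K$, then $A$ is extreme. If $K=\{y^*\}$, then $A$ is exposed.*

(ii) *If $K_0\neq\{y^*\}$, then $A$ is not exposed. If $y^*$ is the midpoint of two distinct points of $K_0$, then $A$ is not extreme.*

(iii) *If $K=K_0$, then $A$ gives a maximal face.*

(iv) *If $K$ contains a point of $\{-1,1\}^k$, then $A$ does not give a maximal face.*

**Proof.** Write $A(y)=\widehat{M(y)}$. This is an injective affine map whose values have unit diagonal. Theorem 3.3 and Lemmas 4.2 and 4.3(ii) give

$$\operatorname{cone}\{A(y)\mid y\in K_0\}\subseteq\mathcal E(A)\subseteq\operatorname{cone}\{A(y)\mid y\in K\}.$$

They also show that all the $A(y)$ with $y\in K_0$ are copositive with the same zeros. Parts (i) and (ii) follow from Theorem 2.5(ii) and the fact that $\mathcal E(A)$ is a face. Part (iii) follows from Theorem 1.1(iii).

For (iv), let $\alpha\in K\cap\{-1,1\}^k$. Choose a nonnegative vector $w$ with $z=0$, $\xi_0=1$ and $\xi=-\delta\alpha$. It is supported on a clique of $\Gamma_0$, and (2) gives

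$$w^{\mathsf T}M(\alpha)w=0<w^{\mathsf T}M(y^*)w.$$

By Lemmas 4.2 and 4.3(i), we may apply Lemma 2.4 to $M(y^*)$ and $M(\alpha)$. This gives a copositive $Y\in\mathcal S_\Pi$ with unit diagonal and $\mathcal V^Y\supsetneq\mathcal V$. By Theorem 3.3, $\widehat Y$ is a nonzero copositive matrix with $\mathcal V^{\widehat Y}\supsetneq\mathcal V^A$. □

**Remark 4.5.** We will always take $y^*\in\{0,1\}^k$, so $A$ can be computed in time polynomial in the size of $G$. By (3) and (4), it has a bounded number of distinct entries, whose numerators and denominators are polynomially bounded in $k$ and $t$. After scaling, our lower bounds therefore hold for integer matrices with entries polynomially bounded in the order.

## 5. Extreme and exposed rays of the copositive cone

All formulae below are in conjunctive normal form. For a formula $\varphi$, let $H(\varphi)$ be the graph from Karp's reduction [16]. It has a vertex for each occurrence of a literal, and two vertices are adjacent when they belong to different clauses and do not contradict each other. If $\varphi$ has $m$ clauses, the clique number of $H(\varphi)$ is at most $m$, with equality exactly when $\varphi$ is satisfiable.

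**Theorem 5.1.** *For rational matrices we have the following.*

(i) *Deciding whether a copositive matrix is extreme is NP-complete, as is deciding whether it is exposed.*

(ii) *Both problems are DP-complete for symmetric matrices.*

(iii) *Deciding exposedness remains NP-complete for matrices known to be extreme and to give a maximal face.*

**Proof.** By Theorem 2.6, only hardness remains. Let $\varphi$ have $t\geqslant2$ clauses, and take $k=4$, $y^*=0$ and $A=\widehat{M(0)}$.

(i) Let $G$ be the disjoint union of the box cliques, six $t$-cliques imposing $\pm y_j\geqslant0$ for $j=2,3,4$, and two copies of $H(\varphi)$. Label every vertex of the first copy $y_1$ and every vertex of the second $-y_1$.

If $\varphi$ is satisfiable, then $K=\{0\}$. Otherwise $K=K_0=[-1,1]\times\{0\}^3$. By Theorem 4.4, $A$ is always copositive, is exposed in the first case, and is not extreme in the second.

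(ii) Deciding whether $\varphi$ is satisfiable and a second formula $\psi$ is unsatisfiable is DP-complete [11]. By repeating clauses, we may assume they have $t$ and $t+1$ clauses respectively. Add to the graph in (i) a disjoint copy of $H(\psi)$ with all labels $0$.

If $\psi$ is unsatisfiable, the analysis in (i) is unchanged. Otherwise, let $z$ be the indicator vector of a $(t+1)$-clique, let $x_{0^\pm}=0$, and choose the other variables nonnegative with $\xi=\beta\sum_rz_rb_r$. The form of $M(0)$ takes the value $(1-\beta^2)h(z)<0$, so $A$ is not copositive.

(iii) In (i), replace the first copy of $H(\varphi)$ by a $t$-clique with all labels $y_1$. Now $K=\{0\}$ if $\varphi$ is satisfiable, and $K=[0,1]\times\{0\}^3$ otherwise. In both cases $K=K_0$ and $0$ is a vertex. Theorem 4.4 gives the result. □

## 6. Lower bounds for maximal faces of the completely positive cone

We identify true with $1$ and false with $-1$. Both reductions in this section use

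$$y^*=(0,1,\dots,1)^{\mathsf T}\in\mathbb R^k,\qquad\|y^*\|^2=k-1.$$

**Theorem 6.1.** *Deciding whether a rational symmetric matrix gives a maximal face of the completely positive cone is $\Pi_2^p$-complete. This remains true for matrices known to be copositive, extreme and not exposed.*

**Proof.** Membership is in Theorem 2.6. We reduce from the $\Pi_2^p$-complete problem [17] of deciding sentences

$$\forall\alpha\in\{-1,1\}^k\ \ \exists\omega\in\{-1,1\}^l:\ \varphi(\alpha,\omega).\tag{7}$$

Call $\alpha$ *extendable* if $\varphi(\alpha,\cdot)$ is satisfiable. Inserting one new universal variable positively into every clause preserves the truth value of (7), so we may assume that the all-ones vector is extendable. By adding unused universal variables, we may also assume that $k\geqslant4$ is a perfect square.

Let $\varphi$ have $m$ clauses and put $t=m+k+1$. Start with $H(\varphi)$, with all labels $0$.

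For each $j\leqslant k$ and $s\in\{-1,1\}$, add a vertex which asserts $\alpha_j=s$ and has label $1-sy_j$. Join these vertices to each other and to those of $H(\varphi)$ whenever their assertions do not contradict. Then add one vertex labelled $-1$, adjacent to all the preceding vertices. Finally, add the box cliques as separate components.

This graph has no $(t+1)$-clique. A $t$-clique other than a box clique consists of the vertex labelled $-1$, an assignment $\alpha$, and one literal from each clause, all mutually consistent. The assignments which occur are exactly the extendable ones, and the labels sum to $k-1-\alpha^{\mathsf T}y$. Hence

$$K=\{y\in[-1,1]^k\mid\alpha^{\mathsf T}y\leqslant k-1\text{ for every extendable }\alpha\}.$$

Both $0$ and $y^*$ lie in $K_0$. The constraints $y_j\leqslant1$ for $j\geqslant2$ and $\sum_jy_j\leqslant k-1$ are tight at $y^*$, so it is a vertex of $K$. By Theorem 4.4, $A=\widehat{M(y^*)}$ is copositive, extreme and not exposed.

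Suppose (7) is true. Then every $y\in K$ satisfies

$$\|y\|^2\leqslant\sum_j|y_j|=\max_{\alpha\in\{-1,1\}^k}\alpha^{\mathsf T}y\leqslant k-1.$$

Thus $K=K_0$, and $A$ gives a maximal face by Theorem 4.4(iii).

Suppose (7) is false, and let $\alpha'$ be an assignment which is not extendable. Every extendable $\alpha$ differs from $\alpha'$, so $\alpha^{\mathsf T}\alpha'\leqslant k-2$. Thus $\alpha'\in K$, and $A$ does not give a maximal face, by Theorem 4.4(iv). □

In particular, each true sentence (7) produces an extreme matrix which is not exposed and gives a maximal face. This answers the last question of [3].

We next show that hardness persists after the zeros have been found.

**Theorem 6.2.** *Given a rational copositive matrix and the list of all its minimal zeros up to scaling, deciding whether it gives a maximal face is co-NP-complete. This remains true for matrices known to be extreme and not exposed.*

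**Proof.** Membership is in Theorem 2.6. We reduce from unsatisfiability of a formula $\varphi$ in the variables $\alpha_2,\dots,\alpha_k$. We may assume that $k\geqslant4$ is a perfect square and that no clause repeats a variable.

Replace each clause $C$ by $C\vee\alpha_1$ and $C\vee\neg\alpha_1$, and add the clause $\neg\alpha_1\vee\dots\vee\neg\alpha_k$. The new formula $\varphi'$ is satisfiable exactly when $\varphi$ is.

Put $t=k+1$. Let $G$ consist of the box cliques and a separate $t$-clique for each clause $C$ of $\varphi'$. In the clique for $C$, label one vertex $-1$, one vertex $1+sy_j$ for each literal asserting $\alpha_j=s$, and the remaining vertices $0$. Then $K$ consists of the $y\in[-1,1]^k$ satisfying

$$\sum_{(j,s)\in C}(1+sy_j)\geqslant1\qquad\text{for every clause }C\text{ of }\varphi'.\tag{8}$$

Every clause involves the variable $\alpha_1$, so $0,y^*\in K_0$. The added clause is tight at $y^*$, so $y^*$ is a vertex of $K$ as before. Hence $A=\widehat{M(y^*)}$ is copositive, extreme and not exposed.

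A satisfying assignment of $\varphi'$ lies in $K$. Conversely, suppose $y\in K\setminus K_0$. Then $\sum_j(1-|y_j|)<1$, so no entry of $y$ is zero. If the sign vector of $y$ violated a clause, the left side of (8) for that clause would be at most $\sum_j(1-|y_j|)$, which is impossible. So $K=K_0$ whenever $\varphi'$ is unsatisfiable. By Theorem 4.4, $A$ gives a maximal face exactly when $\varphi$ is unsatisfiable.

It remains to list the minimal zeros. By Theorem 3.3(iii) and Lemma 4.2, each either has at most three positive entries or is a multiple of some $u_S$, padded with zeros. Those of the first kind are found from the kernels of the principal submatrices of order at most three. There is one $u_S$ for each component of $G$. We thus obtain polynomially many zeros which include all the minimal ones, and we discard those whose support is not minimal. □

Finally, we show that the other tests considered in this paper are unlikely to be enough to certify maximality, even when they may be applied to auxiliary matrices.

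**Corollary 6.3.** *Suppose that, for rational copositive matrices, giving a maximal face has certificates of polynomial size which can be checked in polynomial time using oracles for copositivity, extremality, exposedness and the dimension of the face given by a copositive matrix. Then $\Sigma_2^p=\Pi_2^p$.*

**Proof.** By Theorems 1.1(iv) and 2.6, each oracle can be simulated in polynomial time with an NP oracle. The assumed certificates therefore place maximality in $\Sigma_2^p$. Now apply Theorem 6.1. □

Our matrices have a bounded number of distinct entries, but these entries depend on the instance. We do not know whether Theorems 6.1 and 6.2 remain true when all entries must belong to one fixed finite set.

## References

[1] A. Berman, N. Shaked-Monderer, Completely Positive Matrices, World Scientific, 2003.

[2] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, Math. Program. 120 (2009) 479–495.

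[3] P.J.C. Dickinson, Geometry of the copositive and completely positive cones, J. Math. Anal. Appl. 380 (2011) 377–395.

[4] R. Hildebrand, The extreme rays of the 5×5 copositive cone, Linear Algebra Appl. 437 (2012) 1538–1547.

[5] A. Afonin, R. Hildebrand, P.J.C. Dickinson, The extreme rays of the 6×6 copositive cone, J. Global Optim. 79 (2021) 153–190.

[6] O.I. Kostyukova, T.V. Tchemisova, Refined estimates on the dimensions of maximal faces of completely positive cones, arXiv:2603.09633, 2026.

[7] R. Hildebrand, Minimal zeros of copositive matrices, Linear Algebra Appl. 459 (2014) 154–174.

[8] P.J.C. Dickinson, R. Hildebrand, Considering copositivity locally, J. Math. Anal. Appl. 437 (2016) 1184–1195.

[9] K.G. Murty, S.N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987) 117–129.

[10] P.J.C. Dickinson, L. Gijben, On the computational complexity of membership problems for the completely positive cone and its dual, Comput. Optim. Appl. 57 (2014) 403–415.

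[11] C.H. Papadimitriou, M. Yannakakis, The complexity of facets (and some facets of complexity), J. Comput. System Sci. 28 (1984) 244–259.

[12] T. Motzkin, E. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965) 533–540.

[13] E. Haynsworth, A. Hoffman, Two remarks on copositive matrices, Linear Algebra Appl. 2 (1969) 387–392.

[14] P.J.C. Dickinson, R. de Zeeuw, Generating irreducible copositive matrices using the stable set problem, Discrete Appl. Math. 296 (2021) 103–117.

[15] R.M. Freund, J.B. Orlin, On the complexity of four polyhedral set containment problems, Math. Program. 33 (1985) 139–145.

[16] R.M. Karp, Reducibility among combinatorial problems, in: R.E. Miller, J.W. Thatcher (Eds.), Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[17] C. Wrathall, Complete sets and the polynomial-time hierarchy, Theoret. Comput. Sci. 3 (1976) 23–33.
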